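# Typicality as "almost all" in $\mathcal{SHIQ}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what follows from a $\mathcal{SHIQ}$ TBox with typicality inclusions $\mathbf T(C)\sqsubseteq D$ when each is read as saying that almost all the $C$s of a finite model are $D$s. In propositional logic the answer is ranked entailment. In $\mathcal{SHIQ}$ it is not, and rational closure can endorse an inclusion that fails for almost all instances of its antecedent. We show that the right models are the finite ranked models in which no element counts, through an at-most restriction, an element more typical than itself. They determine the worst-case error of every conclusion up to a term linear in the error of the premises. The coefficient is doubly exponential, and in general it has to be. With one more condition, the same holds for $\mathcal{SHOIQ}$. The resulting entailment is ExpTime-complete for $\mathcal{SHIQ}$ and coNExpTime-complete for $\mathcal{SHOIQ}$. For $\mathcal{SHIQ}$ we derive an ExpTime-complete variant of rational closure, in which the rank of a concept is the exponent of its largest possible frequency.

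## 1 Introduction

Nonmonotonic Description Logics (DLs) are meant to express statements such as "VIPs are usually not bankrupt". In the preferential approach, domain elements are ranked by typicality, and $\mathbf T(C)\sqsubseteq D$ says that the instances of $C$ of least rank belong to $D$. The rational closure of Lehmann and Magidor [15] strengthens this semantics by making ranks as low as possible. It has been adapted to several DLs [5, 6, 8, 9]. Giordano, Gliozzi, Olivetti and Pozzato [11] define it for $\mathcal{SHIQ}$, characterize it by minimal canonical models, and show that it can be computed in ExpTime.

In propositional logic, one may also take "usually" literally. By Adams' theorem [1, 15], a conditional holds in all ranked models of a finite set of conditionals exactly when its probability must tend to 1 as theirs do. Moreover, the rational closure of a consistent set is the limit theory of a single sequence of probability distributions, in which rank $i$ receives weight of order $\delta^i$ [12, 15]. A DL interpretation already describes a population, so here one can simply count. The weights then have to be produced by duplicating elements. But $\mathcal{SHIQ}$ has both inverse roles and number restrictions, and together they limit duplication. Can "typical" still mean "almost all" in $\mathcal{SHIQ}$, and if so, which rankings are legitimate?

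In this work we answer the question for TBox reasoning. We first show that the rational closure of [11] can reach the opposite of a conclusion forced by counting. We then define *balanced* ranked models by a local condition: if $x$ satisfies $\le n\,S.B$, no $S$-successor of $x$ in $B$ is more typical than $x$. When nominals are present, they must also have the largest rank.

Our main result (Theorem 1) holds for $\mathcal{SHOIQ}$. Let $e_\delta(q)$ be the worst proportion of exceptions to an inclusion $q$ in finite models where each typicality premise has a proportion of exceptions at most $\delta$. Let $\beta(q)$ be the worst proportion of exceptions to $q$ among the *typical* instances of its antecedent in finite balanced models. Then

$$\beta(q)\le e_\delta(q)\le\beta(q)+\Lambda^2\delta ,$$

where $\Lambda$ is at most doubly exponential in the input. In particular, $q$ follows statistically if and only if it holds in all finite balanced models. We show that doubly exponential growth of the coefficient is unavoidable, and we determine the complexity of comparing $\beta(q)$ with a given threshold.

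For $\mathcal{SHIQ}$ we then run the construction of Lehmann and Magidor on top of the new entailment. The resulting closure recovers the statistical meaning of the propositional one, and it stays in ExpTime. It agrees with the closure of [11] as soon as either inverse roles or number restrictions are dropped.

## 2 A statistical reading of typicality

Concepts of $\mathcal{SHOIQ}$ are given by

$$C ::= \top\mid A\mid\{o\}\mid\neg C\mid C\sqcap C\mid\ \le n\,S.C ,$$

where $S$ is a role name or its inverse and $n$ is written in binary. The other constructors are abbreviations. In particular, $\forall S.C$ is $\le 0\,S.\neg C$, and $\ge n{+}1\,S.C$ is $\neg(\le n\,S.C)$.

A knowledge base is a finite TBox $\mathit{KB}=K_F\cup K_D$. The strict part $K_F$ contains concept inclusions, role inclusions and transitivity declarations. The defeasible part is $K_D=\{\mathbf T(C_i)\sqsubseteq D_i\mid 1\le i\le m\}$. A query is an inclusion $q=\mathbf T(C)\sqsubseteq D$. The operator $\mathbf T$ occurs nowhere else, and the vocabulary is countable.

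Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions and their inverses. A role is *transitive* if its name is declared so. A role $S$ is *simple* if there is no transitive $R\sqsubseteq^*S$. As usual, $\le n\,S.C$ with $n\ge1$ requires $S$ to be simple. Dropping nominals gives $\mathcal{SHIQ}$. From $\mathcal{SHIQ}$ we get $\mathcal{SHI}$ by allowing only $n=0$, and $\mathcal{SHQ}$ by dropping inverses.

**Definition 1 (Ranked models [11]).** A ranked interpretation $\mathcal M=\langle\Delta,k,I\rangle$ is an interpretation together with a function $k:\Delta\to\mathbb N$. We write $k_{\mathcal M}(B)$ for the least rank of an instance of $B$, or $\infty$ if there is none. The set $\mathbf T(B)^{\mathcal M}$ consists of the instances of $B$ of that rank. $\mathcal M$ is a model of $\mathit{KB}$ if it satisfies $K_F$ and $\mathbf T(C_i)^{\mathcal M}\subseteq D_i^I$ for all $i$. We write $\mathit{KB}\models_{\mathsf R}q$ if all ranked models of $\mathit{KB}$ satisfy $q$.

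Ordinal ranks are allowed in [11]. They give the same entailment, since the proof of Proposition 1 below also applies to them.

**Definition 2 (Rational closure [11, 15]).** A concept $B$ is *exceptional* for a knowledge base $E$ if $E\models_{\mathsf R}\mathbf T(\top)\sqsubseteq\neg B$. Let $E_0=\mathit{KB}$. Let $E_{i+1}$ consist of $K_F$ and those typicality inclusions of $E_i$ whose antecedent is exceptional for $E_i$. Let $\mathit{rank}(B)$ be the least $i$ such that $B$ is not exceptional for $E_i$, or $\infty$ if there is none. The rational closure contains $\mathbf T(C)\sqsubseteq D$ iff $\mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)$ or $\mathit{rank}(C)=\infty$.

We now give the statistical reading, which involves no ranks.

**Definition 3 (Statistical entailment).** In a finite interpretation $I$, the *error* of $q=\mathbf T(C)\sqsubseteq D$ is
$$\mathrm{err}_I(q)=|(C\sqcap\neg D)^I|\,/\,|C^I| ,$$
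and it is $0$ if $C^I=\emptyset$. For $\delta>0$, a *$\delta$-model* of $\mathit{KB}$ is a finite model of $K_F$ in which every inclusion of $K_D$ has error at most $\delta$. Let $e_\delta(q)$ be the supremum of $\mathrm{err}_I(q)$ over all $\delta$-models, with $\sup\emptyset=0$. We write $\mathit{KB}\models_{st}q$ if $e_\delta(q)\to0$ as $\delta\to0$.

Rational closure can conflict with this reading.

**Example 1.** Let $\mathit{KB}$ consist of
$$\top\sqsubseteq\ \le1\,\mathit{MarriedTo}^-.\top,\qquad \mathbf T(\top)\sqsubseteq\neg\mathit{VIP},\qquad \mathbf T(\mathit{VIP})\sqsubseteq\neg\mathit{Bankrupt}.$$
Let $C=\mathit{VIP}\sqcup\exists\mathit{MarriedTo}.(\mathit{VIP}\sqcap\mathit{Bankrupt})$. There is a ranked model with three elements: a solvent VIP of rank 1, a bankrupt VIP of rank 2, and a non-VIP of rank 0 married to the latter. Hence $\mathit{rank}(C)=0<\mathit{rank}(C\sqcap\mathit{VIP})$, and the rational closure contains $\mathbf T(C)\sqsubseteq\neg\mathit{VIP}$.

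However, distinct elements cannot be married to the same element. So in every $\delta$-model
$$|(C\sqcap\neg\mathit{VIP})^I|\le|(\mathit{VIP}\sqcap\mathit{Bankrupt})^I|\le\delta\,|\mathit{VIP}^I|\le\delta\,|C^I| .$$
Thus $\mathit{KB}\models_{st}\mathbf T(C)\sqsubseteq\mathit{VIP}$. For every $\delta$ there are $\delta$-models in which $C$ is nonempty, and in all of them the conclusion of rational closure has error at least $1-\delta$.

## 3 Balanced Models

In this section and the next we work in $\mathcal{SHOIQ}$. Fix a finite set $\mathcal S$ of concepts that is closed under subconcepts and under the following rule: if $\le0\,S.B\in\mathcal S$ and $R\sqsubseteq^*S$ is transitive, then $\le0\,R.B\in\mathcal S$. An *$\mathcal S$-concept* is a Boolean combination of members of $\mathcal S$. We require the concepts in $\mathit{KB}$ and in the query to be $\mathcal S$-concepts. There is such an $\mathcal S$ of polynomial size. Let $\mathcal R$ consist of the role names occurring in $\mathit{KB}$ or $\mathcal S$ and their inverses.

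**Definition 4 (Balanced models).** An element $x$ *counts* $y$ if, for some $\le n\,S.B\in\mathcal S$, we have $x\in(\le n\,S.B)^I$, $(x,y)\in S^I$ and $y\in B^I$. A ranked interpretation is *balanced* if

1. $k(x)\le k(y)$ whenever $x$ counts $y$, and
2. for each $\{o\}\in\mathcal S$, no element has a larger rank than $o^I$.

Balance is preserved when $k$ is composed with a nondecreasing function. This allows us to bound the ranks.

**Proposition 1.** Given $\mathcal M$ and concepts $B_1,\dots,B_h$, the ranks can be replaced by ranks in $\{0,\dots,h\}$ without changing any $\mathbf T(B_i)^{\mathcal M}$. The replacement preserves balance.

*Proof.* Let $k'(x)=|\{i\mid k_{\mathcal M}(B_i)<k(x)\}|$, a nondecreasing function of $k(x)$. If $x$ is a typical instance of $B_i$ and $y$ is an atypical one, then $i$ contributes to $k'(y)$ but not to $k'(x)$. Hence $k'(x)<k'(y)$. ∎

To pass between balanced models and $\delta$-models, we need a way of building new interpretations out of copies of elements. Let $I$ be a finite interpretation with domain $\Delta$.

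- The *type* of $x$ is $t(x)=\{B\in\mathcal S\mid x\in B^I\}$.
- If $\rho=\{S\in\mathcal R\mid(x,y)\in S^I\}$ is nonempty, the *link type* of $(x,y)$ is $\tau(x,y)=(t(x),\rho,t(y))$. If $\tau=\tau(x,y)$, we write $\tau^-$ for $\tau(y,x)$.
- A link type $(t,\rho,t')$ is *counting* if some $\le n\,S.B\in t$ has $S\in\rho$ and $B\in t'$. So $x$ counts $y$ iff $\tau(x,y)$ is counting.

Let $a$ be the least positive integer exceeding all numbers in $\mathcal S$, and put
$$d_\tau(x)=\min\big(a,\ |\{y\mid\tau(x,y)=\tau\}|\big).$$
For counting $\tau$, the truncation at $a$ has no effect.

**Proposition 2.** Let $I$ be a finite model of $K_F$, let $\Delta'$ be a finite nonempty set, and let $\pi:\Delta'\to\Delta$. Suppose that some ordered pairs of elements of $\Delta'$ are labelled, each by one link type realized in $I$, so that:

(i) if $(u,u')$ has label $\tau=(t,\rho,t')$, then $t=t(\pi u)$, $t'=t(\pi u')$, and $(u',u)$ has label $\tau^-$;

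(ii) for all $u$ and $\tau$, the number of pairs $(u,u')$ labelled $\tau$ is at least $d_\tau(\pi u)$, with equality if $\tau$ is counting;

(iii) for each $\{o\}\in\mathcal S$, exactly one $u$ has $\pi u=o^I$.

Then there is a model $J$ of $K_F$ on $\Delta'$ in which each $u$ has type $t(\pi u)$. In $J$, $u$ counts $u'$ only if $(u,u')$ has a counting label.

*Proof.* Interpret the concept names and nominals of $\mathcal S$ by their preimages under $\pi$. For $S\in\mathcal R$, let $S_0$ be the set of pairs whose label contains $S$, and put
$$S^J=S_0\cup\bigcup\{(R_0)^+\mid R\sqsubseteq^*S,\ R\text{ transitive}\}.$$
By (i), this is compatible with inverses. Since labels are realized in $I$, $R\sqsubseteq^*S$ implies $R_0\subseteq S_0$. Hence the role inclusions hold, and $S^J=(S_0)^+$ for transitive $S$. For simple $S$ we have $S^J=S_0$.

We show by induction on $B\in\mathcal S$ that $u\in B^J$ iff $\pi u\in B^I$. The only nontrivial case is $B=\ \le n\,S.B'$. Let $x=\pi u$, and call a link type $(t(x),\rho,t')$ *relevant* if $S\in\rho$ and $B'\in t'$.

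If $x\notin B^I$, the numbers $d_\tau(x)$ for relevant $\tau$ sum to at least $n+1$, because $a\ge n+1$. By (ii) and the inductive hypothesis, $u\notin B^J$.

If $x\in B^I$, all relevant link types are counting. By (ii), $u$ has at most $n$ $S_0$-successors in $B'^J$. This settles the case of simple $S$. Otherwise $n=0$, and we must also consider a nonempty $R_0$-path from $u$, where $R\sqsubseteq^*S$ is transitive. The concept $\le0\,R.B'$ belongs to $t(x)$. In $I$, every $R$-successor of an instance of this concept is again an instance of it, and is not in $B'$. As labels are realized in $I$, the same holds for the types along the path. So the endpoint is not in $B'^J$, and $u\in B^J$.

Thus types are preserved, and so are the strict concept inclusions. Finally, $u$ can count $u'$ only through a restriction with $n\ge1$. Its role is simple, so $(u,u')$ is labelled, and the label is counting. ∎

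**Definition 5 (Share of exceptions).** For finite $\mathcal M$ and $q=\mathbf T(C)\sqsubseteq D$, let
$$\mathrm{sh}_{\mathcal M}(q)=|\mathbf T(C)^{\mathcal M}\setminus D^I|\,/\,|\mathbf T(C)^{\mathcal M}| ,$$
and let it be $0$ if $C^I=\emptyset$. Let $\beta(q)$ be the supremum of $\mathrm{sh}_{\mathcal M}(q)$ over the finite balanced models of $\mathit{KB}$.

The next proposition turns the ranks of a balanced model into orders of magnitude.

**Proposition 3.** Let $\mathcal M=\langle\Delta,k,I\rangle$ be a finite balanced model of $\mathit{KB}$ with largest rank $h$. For every $N\ge1$ there is a $(|\Delta|/N)$-model $I_N$ such that
$$|B^{I_N}|=\sum_{x\in B^I}N^{h-k(x)}$$
for all $\mathcal S$-concepts $B$. In particular, $\mathrm{err}_{I_N}(q)\to\mathrm{sh}_{\mathcal M}(q)$ as $N\to\infty$.

*Proof.* Take as elements the pairs $(x,\sigma)$, where $\sigma$ is a word of length $h-k(x)$ over $\{1,\dots,N\}$, and let $\pi(x,\sigma)=x$. Label $((x,\sigma),(y,\sigma'))$ with $\tau(x,y)$ when this link type is defined and one of $\sigma,\sigma'$ is a prefix of the other.

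If $\tau(x,y)$ is defined, each copy of $x$ is linked to at least one copy of $y$. It is linked to exactly one if $k(x)\le k(y)$, and in particular if $x$ counts $y$. Nominals have rank $h$, so each has a single copy. Proposition 2 therefore gives a model of $K_F$ with the stated cardinalities.

If $k_{\mathcal M}(C_i)=r<\infty$, then $C_i$ has at least $N^{h-r}$ instances in $I_N$, while $C_i\sqcap\neg D_i$ has at most $|\Delta|N^{h-r-1}$. So $I_N$ is a $(|\Delta|/N)$-model. The limit follows by comparing the coefficients of $N^{h-k_{\mathcal M}(C)}$. ∎

## 4 A Balanced Model Semantics for Statistical Entailment

The converse direction is harder. One would like to rank the elements of a $\delta$-model by the frequency of their types, but this ranking need not be balanced. For instance, if the model is one long cycle of elements that count their neighbours, every balanced ranking of it is constant. We will therefore take the model apart and reassemble it.

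Let $\theta=2^{|\mathcal S|}$ and $\ell=\theta^2\,2^{|\mathcal R|}$. These bound the numbers of types and of link types. Put
$$\Lambda=\theta\,(\ell+1)\,(\ell a)^\ell .$$
For $\mathcal S$ of polynomial size, $\Lambda\le2^{2^{P}}$ with $P$ polynomial in the size of $\mathit{KB}$ and $q$.

Let $I$ be a finite model of $K_F$ with domain $\Delta$. Call $z\in\mathbb R_{\ge0}^{\Delta}$ *admissible* if
$$\sum_x z_x\,d_\tau(x)\ \ge\ \sum_x z_x\,d_{\tau^-}(x)\qquad\text{for every counting }\tau. \tag{1}$$

**Proposition 4.** There are finitely many admissible vectors $z^j\in\mathbb N^\Delta$ ($j\ge1$) and reals $\lambda_j>0$ such that, writing $v_j(B)=\sum_{x\in B^I}z^j_x$,
$$|B^I|=\sum_j\lambda_j\,v_j(B)\ \text{ for all }\mathcal S\text{-concepts }B,\qquad\text{and}\qquad\sum_j v_j(\top)\le\Lambda. \tag{2}$$

*Proof.* The all-ones vector is admissible. Indeed, for this vector the left side of (1) is the number of pairs of link type $\tau$. This equals the number of pairs of link type $\tau^-$, which is at least the right side.

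With slack variables, (1) becomes a homogeneous system of at most $\ell$ equations, with integer coefficients of absolute value at most $a$. Its cone of nonnegative solutions is generated by the nonzero solutions of minimal support. Each of these has at most $\ell+1$ nonzero entries. By Cramer's rule, it can be scaled so that these entries are absolute values of minors of the system, hence integers at most $\ell!\,a^\ell\le(\ell a)^\ell$. So the all-ones vector is a nonnegative combination of admissible integer vectors, each with entry sum at most $(\ell+1)(\ell a)^\ell$.

Now sum the coordinates that belong to the same type. This is a linear map into a space of dimension at most $\theta$. By Carathéodory's theorem, the image of the all-ones vector is a positive combination of the images of at most $\theta$ of the generators. Since every $\mathcal S$-concept is a union of types, (2) follows. ∎

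As $v_j(B)$ is an integer, (2) implies
$$\lambda_j\le|B^I|\quad\text{whenever }v_j(B)>0. \tag{3}$$

Next we realize these vectors as blocks attached to the original model, in such a way that no element outside a block counts an element inside it.

**Proposition 5.** Let $G\subseteq\{j\mid\lambda_j>1\}$. There is a finite model $J$ of $K_F$ whose domain is the disjoint union of $\Delta$ and blocks $\Delta_j$ ($j\in G$), such that:

(a) the elements of $\Delta$ keep their types, and the nominals of $\mathcal S$ are interpreted in $\Delta$;

(b) for each $j\in G$ there is $c_j>0$ such that $\Delta_j$ contains exactly $c_jv_j(B)$ instances of each $\mathcal S$-concept $B$;

(c) if $u$ counts $u'$, then $u'\in\Delta$, or $u$ and $u'$ lie in the same block.

*Proof.* We use Proposition 2. On $\Delta$, let $\pi$ be the identity and label pairs by their link types in $I$. For each $x\in\Delta$ and each $\tau$, select $d_\tau(x)$ distinct elements $y$ with $\tau(x,y)=\tau$.

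Fix $j\in G$, and let $X$ contain $2z^j_x$ copies of each $x\in\Delta$. By (3) applied to $\{o\}$, and since $\lambda_j>1$, no nominal is copied. If $u\in X$ is a copy of $x$, and $y$ was selected for $x$ and $\tau$, call $(u,y)$ a *$\tau$-port* of $u$.

The number of $\tau$-ports is even. By (1), if $\tau^-$ is counting, there are at least as many $\tau^-$-ports as $\tau$-ports. We can therefore choose a set $P$ of disjoint ordered pairs of ports, each joining a $\tau$-port with a $\tau^-$-port for some $\tau$, such that

$(*)$ every $\tau$-port for which $\tau^-$ is counting belongs to a pair.

To see this, treat each set $\{\tau,\tau^-\}$ separately. If $\tau=\tau^-$, use evenness. If $\tau\ne\tau^-$ and both are counting, the two numbers of ports are equal. If only $\tau^-$ is counting, use an injection from the $\tau$-ports into the $\tau^-$-ports. If neither is counting, nothing is required.

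Let $\Delta_j=X\times\mathbb Z_3^P$, and let $\pi(u,g)$ be the element of which $u$ is a copy. Write $1_p$ for the unit vector of $p\in P$. For every $g\in\mathbb Z_3^P$ add the following labels, together with their reverses.

- If $p\in P$ consists of a $\tau$-port of $u$ followed by a $\tau^-$-port of $u'$, label $((u,g),(u',g+1_p))$ with $\tau$.
- If $(u,y)$ is an unpaired $\tau$-port, label $((u,g),y)$ with $\tau$.

No pair is labelled twice. Inside the block, the difference $\pm1_p$ of the second coordinates determines $p$ and the direction, because $1\neq-1$ in $\mathbb Z_3$. Between the block and $\Delta$, distinct ports of $u$ have distinct elements $y$.

Conditions (i) and (iii) of Proposition 2 are immediate. For (ii), each $(u,g)$ has exactly one outgoing label $\tau$ for each $\tau$-port of $u$. An element of $\Delta$ keeps its old labels, and by $(*)$ its new outgoing labels are not counting. Doing this for all $j\in G$ and applying Proposition 2 gives (a) and (c), and gives (b) with $c_j=2\cdot3^{|P|}$. ∎

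We rank $J$ by means of weights. Choose reals $\mu\ge w_0\ge1$, let $G=\{j\mid\lambda_j>w_0\}$, and choose $w_j\in[\lambda_j,\mu\lambda_j]$ for $j\in G$. Give weight $w_0$ to the elements of $\Delta$ and weight $w_j$ to those of $\Delta_j$. Let $W(B)$ be the largest weight of an instance of $B$ in $J$, or $0$ if there is none.

**Proposition 6.** Every rank function on $J$ that is a nonincreasing function of the weight is balanced. For all $\mathcal S$-concepts $B$,
$$|B^I|/\Lambda\ \le\ W(B)\ \le\ \mu\,|B^I| . \tag{4}$$
If $I$ is a $\delta$-model, then
$$W(C_i\sqcap\neg D_i)\le\mu\Lambda\delta\cdot W(C_i)\qquad(1\le i\le m). \tag{5}$$
If moreover $\mu\Lambda\delta<1$, then ranking $J$ by decreasing weight gives a finite balanced model of $\mathit{KB}$, whose typical instances of $B$ are those of weight $W(B)$.

*Proof.* Balance follows from (a) and (c), since $w_0$ is the least weight.

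If $B^I=\emptyset$, then $W(B)=0$ by (a) and (b). Otherwise $W(B)\ge w_0$, and so $W(B)\ge\lambda_j$ for every $j$ with $v_j(B)>0$, whether or not $j\in G$. Then (2) gives $|B^I|\le\Lambda W(B)$. The upper bound in (4) follows from $w_0\le\mu$ and (3).

Inequality (5) follows from (4) and $|(C_i\sqcap\neg D_i)^I|\le\delta|C_i^I|$. If $\mu\Lambda\delta<1$, it says that all instances of $C_i$ of largest weight are in $D_i$. ∎

We can now prove the main result.

**Theorem 1.** For every $\mathcal{SHOIQ}$ knowledge base, every query $q$ and every $\delta>0$,
$$\beta(q)\ \le\ e_\delta(q)\ \le\ \beta(q)+\Lambda^2\delta .$$
In particular, $\mathit{KB}\models_{st}q$ if and only if $q$ holds in all finite balanced models of $\mathit{KB}$.

*Proof.* The first inequality follows from Proposition 3. For the second, let $q=\mathbf T(C)\sqsubseteq D$, and let $I$ be a $\delta$-model with $c=|C^I|\ge1$. Decompose $I$ as in Proposition 4. We consider two cases.

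*Case 1: $c\Lambda\delta<1$.* Take $\mu=w_0=c$ and $w_j=\lambda_j$. Proposition 6 gives a finite balanced model $\mathcal M$ of $\mathit{KB}$. Every block has $\lambda_j>c$, so by (3) it contains no instance of $C$. Hence $\mathbf T(C)^{\mathcal M}=C^I$, and $\mathrm{err}_I(q)=\mathrm{sh}_{\mathcal M}(q)\le\beta(q)$.

*Case 2: $c\Lambda\delta\ge1$.* Call $j$ *large* if $v_j(C)>0$ and $\lambda_j>c\Lambda\delta$. Fix a large $j$, so that $\lambda_j>1$, and choose $\mu$ with
$$c/\lambda_j<\mu<1/(\Lambda\delta).$$
By (3), $\mu>1$. Take $w_0=1$ and $w_j=\mu\lambda_j$, and take $w_i=\lambda_i$ for the other blocks. Proposition 6 again gives a finite balanced model of $\mathit{KB}$.

The block $\Delta_j$ has weight greater than $c$. By (3), every instance of $C$ outside it has weight at most $c$. So the typical instances of $C$ are exactly those in $\Delta_j$, and (b) yields
$$v_j(C\sqcap\neg D)\le\beta(q)\,v_j(C).$$
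This holds for each large $j$. Every other $j$ with $v_j(C)>0$ has $\lambda_j\le c\Lambda\delta$. By (2),
$$|(C\sqcap\neg D)^I|\ \le\ \beta(q)\sum_{j\text{ large}}\lambda_jv_j(C)+c\Lambda\delta\sum_jv_j(C)\ \le\ \beta(q)\,c+c\Lambda^2\delta .$$
Dividing by $c$ gives the bound.

Thus $\beta(q)=\lim_{\delta\to0}e_\delta(q)$. Finally, $\beta(q)=0$ iff $q$ holds in all finite balanced models of $\mathit{KB}$. ∎

It follows that $\beta(q)$ does not depend on the choice of $\mathcal S$. The next example shows that both finiteness and balance are needed.

**Example 2.** Let $\mathit{KB}$ consist of $\top\sqsubseteq\ \le2\,\mathit{HasChild}^-.\top$ and $\mathbf T(\top)\sqsubseteq\ \ge2\,\mathit{HasChild}.\top$. In a finite balanced model, let $X$ be the set of elements of least rank. A child counts its parents, so all children of members of $X$ lie in $X$. The members of $X$ thus send at least $2|X|$ edges into $X$, which can receive at most $2|X|$. Therefore
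$$\mathit{KB}\models_{st}\mathbf T(\top)\sqsubseteq\ \le2\,\mathit{HasChild}.\top .$$
This inclusion fails in a finite unbalanced model: take one parent of rank 0 with three childless children of rank 1. It also fails in an infinite balanced model, the ternary tree with all ranks 0.

In propositional logic, the limit of the worst-case error is always 0 or 1 [1]. In $\mathcal{SHIQ}$ every rational value in between occurs.

**Example 3.** For $p,s\ge1$, let $\mathit{KB}$ consist of $A\sqsubseteq(=p\,R.\neg A)$ and $\neg A\sqsubseteq(=s\,R^-.A)$. It has finite models, and all of them satisfy $p|A^I|=s|(\neg A)^I|$. Hence $\beta(\mathbf T(\top)\sqsubseteq A)=p/(p+s)$.

Adams also showed that the error of a propositional consequence is at most the sum of the errors of the premises. In contrast, doubly exponential growth of the coefficient in Theorem 1 cannot be avoided.

**Theorem 2.** For each $n\ge1$, let $H=2^{2^n}-1$. There are a $\mathcal{SHIQ}$ knowledge base of size polynomial in $n$, with a single typicality inclusion, and a statistically entailed query $q$, such that $e_\delta(q)=H\delta$ whenever $1/\delta$ is an integer at least $H$.

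*Proof.* Use $n$ concept names as bits, giving each element a value in $\{0,\dots,2^n-1\}$. Let $K_F$ state that:

- $\top\sqsubseteq\ \le1\,R_i^-.\top$ for $i=1,2$;
- the $R_1$- and $R_2$-successors of an element of value $j>0$ have value $j-1$ (the usual counter inclusions);
- every $B$ of positive value is in $\exists R_1.B\sqcup\exists R_2.B$;
- every $B$ of value 0 is in $A$.

Let $K_D=\{\mathbf T(\top)\sqsubseteq\neg A\}$ and $q=\mathbf T(\top)\sqsubseteq\neg B$. If $b_j$ instances of $B$ have value $j$, then $b_0\le|A^I|$ and $b_{j+1}\le2b_j$. So $|B^I|\le H|A^I|$, and $e_\delta(q)\le H\delta$.

For equality, take a full binary tree of $B$s with $2^n$ levels, with edges directed towards the root and with the root as the only $A$. Add isolated elements outside $A$ and $B$ until the domain has size $1/\delta$. ∎

Despite this, the limit can be compared with a threshold at no greater cost than classical reasoning.

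**Theorem 3.** Given $\mathit{KB}$, $q$ and integers $p\ge0$, $s\ge1$ in binary, deciding whether $\lim_{\delta\to0}e_\delta(q)\le p/s$ is ExpTime-complete for $\mathcal{SHIQ}$ and coNExpTime-complete for $\mathcal{SHOIQ}$. The same holds for deciding $\mathit{KB}\models_{st}q$.

The proof encodes finite balanced models in a classical TBox, and is given in Appendix A.

## 5 Statistical Closure for $\mathcal{SHIQ}$

Statistical entailment is monotonic, so it cannot deal with irrelevant information. We strengthen it in the same way that rational closure strengthens $\models_{\mathsf R}$.

**Definition 6 (Statistical closure).** For a $\mathcal{SHIQ}$ knowledge base, repeat Definition 2 with $\models_{st}$ in place of $\models_{\mathsf R}$. We write $\mathit{srank}$ for the resulting rank, and call the resulting set of inclusions the *statistical closure*.

In this section, "exceptional" and $E_i$ refer to Definition 6. We compare $\mathit{srank}(B)$ with two other quantities:

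- $r(B)$, the least value of $k_{\mathcal M}(B)$ over the finite balanced models of $\mathit{KB}$, or $\infty$ if there are none;
- $f_\delta(B)$, the supremum of the frequency $|B^I|/|\top^I|$ over the $\delta$-models of $\mathit{KB}$.

We choose $\mathcal S$ so that $B$ is an $\mathcal S$-concept. By Proposition 1, applied to $C_1,\dots,C_m$, we have $r(B)\in\{0,\dots,m,\infty\}$.

**Proposition 7.** If $r(B)$ is finite, then $f_\delta(B)=\Theta(\delta^{r(B)})$ as $\delta\to0$. Otherwise $f_\delta(B)=0$ for all $\delta<1/\Lambda$.

*Proof.* Suppose that $\mathcal M$, with domain $\Delta$, attains the finite value $r(B)$. Proposition 3 with $N=\lceil|\Delta|/\delta\rceil$ gives a $\delta$-model in which $B$ has frequency at least $N^{-r(B)}/|\Delta|$. This is the lower bound.

Now let $\gamma=\Lambda\delta<1$, and let $I$ be a $\delta$-model with $B^I\ne\emptyset$. Apply Proposition 6 with $\mu=w_0=1$, and give an element of weight $w$ the rank
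$$\big\lfloor\log_{1/\gamma}(W(\top)/w)\big\rfloor .$$
The result $\mathcal M$ is balanced. By (5), $k_{\mathcal M}(C_i\sqcap\neg D_i)\ge k_{\mathcal M}(C_i)+1$, so it is a model of $\mathit{KB}$. Hence $r(B)\le k_{\mathcal M}(B)<\infty$, and $W(B)\le\gamma^{r(B)}W(\top)$. By (4), $|B^I|\le\Lambda\gamma^{r(B)}|\top^I|$. ∎

In particular, $r(B)$ does not depend on $\mathcal S$. The next proof follows the shifting and disjoint union arguments of [11, Section 5]. The point is that both operations preserve balance.

**Proposition 8.** In $\mathcal{SHIQ}$, $\mathit{srank}(B)=r(B)$ for every concept $B$.

*Proof.* Note that $\mathbf T(C_j)\sqsubseteq D_j$ belongs to $E_i$ iff $\mathit{srank}(C_j)\ge i$.

Let $\mathcal M$ be a finite balanced model of $\mathit{KB}$. We show by induction on $i$ that, for all $\mathcal S$-concepts $B$, $\mathit{srank}(B)\ge i$ implies $k_{\mathcal M}(B)\ge i$. The case $i=0$ is trivial. Assume the claim for $i$, and let $\mathcal M_i$ have ranks $\max(0,k(x)-i)$. It is balanced. By the inductive hypothesis, the antecedents in $E_i$ have the same typical instances in $\mathcal M_i$ as in $\mathcal M$. So $\mathcal M_i$ is a model of $E_i$. If $\mathit{srank}(B)\ge i+1$, then $B$ is exceptional for $E_i$, and by Theorem 1 it has no instance of rank 0 in $\mathcal M_i$. Thus $k_{\mathcal M}(B)\ge i+1$. This proves $r(B)\ge\mathit{srank}(B)$.

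For the converse, suppose that $\mathit{srank}(B)$ is finite. Consider each $B'\in\{B,C_1,\dots,C_m\}$ for which $i=\mathit{srank}(B')$ is finite. By Theorem 1, $E_i$ has a finite balanced model in which some element of least rank is in $B'$. Shift its ranks so that this least rank is $i$. Let $\mathcal M$ be the disjoint union of these models. As there are no nominals, $\mathcal M$ is balanced and satisfies $K_F$. Also $k_{\mathcal M}(B')\le\mathit{srank}(B')$ for all $B'\in\{B,C_1,\dots,C_m\}$.

Let $x$ be a typical instance of $C_j$ in $\mathcal M$, lying in a component obtained from $E_i$. Then $i\le k(x)=k_{\mathcal M}(C_j)\le\mathit{srank}(C_j)$, so $\mathbf T(C_j)\sqsubseteq D_j$ belongs to $E_i$. Since $x$ is also a typical instance of $C_j$ within its component, it is in $D_j$. Hence $\mathcal M$ is a model of $\mathit{KB}$, and $r(B)\le\mathit{srank}(B)$. ∎

**Theorem 4.** Let $\mathit{KB}$ be a $\mathcal{SHIQ}$ knowledge base, and let concepts and queries range over $\mathcal{SHIQ}$.

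1. If $\mathit{srank}(B)$ is finite, then $f_\delta(B)=\Theta(\delta^{\mathit{srank}(B)})$. Otherwise $B$ is empty in all $\delta$-models for small enough $\delta$.
2. If $\mathit{KB}$ has a $\delta$-model for every $\delta>0$, there is a single sequence of $(1/n)$-models $J_n$ such that every query $q$ is in the statistical closure iff $\mathrm{err}_{J_n}(q)\to0$.
3. The statistical closure contains every statistically entailed inclusion.
4. Membership in the statistical closure is ExpTime-complete.

*Proof.* (1) Combine Propositions 7 and 8.

(2) Enumerate all concepts as $B_1,B_2,\dots$. For each $i\le n$, choose a $(1/n)$-model in which $B_i$ has frequency at least $f_{1/n}(B_i)/2$. In $\mathcal{SHIQ}$, $\delta$-models are closed under finite disjoint unions. Let $J_n$ be a disjoint union of copies of the chosen models, in which the copies of the $i$-th model have total size proportional to $2^{-i}$. For $n\ge i$, the frequency of $B_i$ in $J_n$ lies between $2^{-i-1}f_{1/n}(B_i)$ and $f_{1/n}(B_i)$.

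Now apply (1) to $q=\mathbf T(C)\sqsubseteq D$. If $\mathit{srank}(C)=\infty$, the error is eventually 0. If $\mathit{srank}(C)<\mathit{srank}(C\sqcap\neg D)$, it is $O(1/n)$. In the remaining case the two ranks are finite and equal, and the error is eventually bounded away from 0.

(3) If $\delta$-models exist for all $\delta$, this follows from (2). Otherwise all ranks are $\infty$ by (1), and the closure contains every query.

(4) The sequence $E_i$ is constant from $i=m$ on. So polynomially many tests of $\models_{st}$ suffice, and Theorem 3 applies. For hardness, let $K_D=\emptyset$. Then $\mathbf T(\top)\sqsubseteq\bot$ is in the closure iff $K_F$ has no finite model, which is ExpTime-hard already for $\mathcal{ALC}$. ∎

The sequence in (2) plays the role of a minimal canonical model, and one sequence serves all queries. In Example 1, the statistical closure contains $\mathbf T(C)\sqsubseteq\mathit{VIP}$ and not $\mathbf T(C)\sqsubseteq\neg\mathit{VIP}$. So neither closure is contained in the other.

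## 6 Restricting to less expressive logics

Example 1 uses a single inverse-functional role. The disagreement between the two closures requires both inverse roles and number restrictions.

**Theorem 5.** If $\mathit{KB}$ and $q$ are both in $\mathcal{SHI}$, or both in $\mathcal{SHQ}$, then $\mathit{KB}\models_{st}q$ iff $\mathit{KB}\models_{\mathsf R}q$. In these logics the statistical closure is the rational closure.

*Proof.* The (if) direction follows from Theorem 1. For the converse, choose $\mathcal S$ within the given logic, and let $\mathcal M$ be a ranked model of $\mathit{KB}$ that falsifies $q$.

Both logics have the finite model property with respect to TBoxes ($\mathcal{SHI}$ by filtration; for $\mathcal{SHQ}$ see [16]). Add to $K_F$ an inclusion allowing only the types realized in $\mathcal M$. Each such type is realized in a finite model of this TBox. The disjoint union of these models is a finite model $I$ of $K_F$, with domain $\Delta$, that realizes the same types as $\mathcal M$. Give each element the least rank that its type has in $\mathcal M$. All $\mathcal S$-concepts keep their ranks, so we obtain a finite ranked model of $\mathit{KB}$ that falsifies $q$.

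In $\mathcal{SHI}$ no element counts another, so this model is balanced.

In $\mathcal{SHQ}$, pass to the domain $\Delta\times\{0,1\}$. Interpret concept names through the first coordinate, and interpret each role name $R$ as $\{((x,i),(y,1))\mid(x,y)\in R^I,\ i\in\{0,1\}\}$. Since there are no inverses, types and role axioms are preserved. Let $(x,0)$ have the rank of $x$, and give all elements $(x,1)$ one common larger rank. The ranks of $\mathcal S$-concepts do not change. Only elements $(y,1)$ are counted, so the model is balanced.

In both cases Theorem 1 gives $\mathit{KB}\not\models_{st}q$. The two closures then agree because all their exceptionality tests do. ∎

## 7 Related Works

The closest work is [11], from which we take the language, the ranked models and the closure construction. Example 1 contradicts no theorem of that paper, which makes no statistical claim. Later work develops the representation theory of defeasible $\mathcal{ALC}$ [6], extends rational closure to DLs whose models are not closed under disjoint unions [5], applies defaults to role successors in $\mathcal{EL}_\bot$ [20], and studies query answering in DL-Lite [9]. To our knowledge, none of it relates ranks to the cardinality constraints that number restrictions impose.

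The limit reading of defaults is due to Adams [1], and its relation to ranked models is treated in [15]. Reading ranks as exponents of a small probability is familiar from Goldszmidt and Pearl [12]. Proposition 3 uses their weights and supplies a condition under which these can be realized by numbers of elements. Bacchus, Grove, Halpern and Koller [4] read first-order defaults as approximate proportions in finite models, as we do. They then average over models, whereas we take the worst case. Friedman, Halpern and Koller [10] show that default semantics which agree propositionally can diverge in first-order logic. The balance condition is a ranked analogue of a basic fact about pseudofinite dimension [13]: a relation with boundedly many successors per element cannot increase dimension.

Peñaloza and Potyka [19] study $\mathcal{ALC}$ with fixed numerical bounds on proportions in finite models. ExpTime procedures covering such constraints, also in extensions with counting but without inverse roles, are given in [2, 3]. Our results concern the limit as the tolerance vanishes, in the presence of inverse roles and nominals, and connect that limit with ranked semantics.

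Describing finite models by linear inequalities over types is a standard method [7, 17, 21, 22]. Kopczyński and Tan [14] use it to show that the spectra of two-variable logic with counting are semilinear. Products with finite groups are a standard way to remove short cycles [18]. Propositions 4 and 5 draw on these techniques. What they add is a decomposition into blocks that can be ranked independently of each other, which is what Theorem 1 needs.

## 8 Conclusions

We have shown that typicality inclusions in $\mathcal{SHIQ}$ and $\mathcal{SHOIQ}$ TBoxes can be read as statements about almost all elements, provided that ranked models are required to be finite and balanced. These models give the exact limit of the worst-case error of any conclusion, and convergence to this limit is linear in the tolerance. The resulting entailment has the same complexity as classical entailment. For $\mathcal{SHIQ}$, the corresponding closure is ExpTime-complete, its ranks are exponents of frequencies, and it coincides with rational closure in $\mathcal{SHI}$ and in $\mathcal{SHQ}$.

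We have not treated typicality assertions about named individuals. Proportions alone do not say that a given individual is typical, so this requires a further principle, such as the minimization of the ranks of individuals in [11]. Combining that principle with balanced models is left for future work.

## A APPENDIX: Encoding finite balanced models

We use the following known bounds, which hold with numbers in binary. Finite satisfiability is in NExpTime for two-variable logic with counting [21], and in ExpTime for its guarded fragment [22]. Transitivity declarations can be removed from a TBox by the usual polynomial translation [24]. This translation preserves finite satisfiability, since a model of the original TBox is recovered on the same domain by closing the roles. Hence finite satisfiability of TBoxes is in ExpTime for $\mathcal{SHIQ}$ and in NExpTime for $\mathcal{SHOIQ}$.

*Proof of Theorem 3.* Statistical entailment is the case $p=0$. For hardness, let $K_D=\emptyset$. Then $\mathit{KB}\models_{st}\mathbf T(\top)\sqsubseteq\bot$ iff $K_F$ has no finite model. Finite satisfiability is ExpTime-hard already for $\mathcal{ALC}$ TBoxes. It is NExpTime-hard for $\mathcal{SHOIQ}$ by the torus tiling reduction of [23], whose satisfiable instances have finite models.

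For the upper bounds, by Theorem 1 it suffices to decide whether some finite balanced model of $\mathit{KB}$ has $\mathrm{sh}_{\mathcal M}(q)>p/s$. Take $\mathcal S$ of polynomial size. Write $q=\mathbf T(C_0)\sqsubseteq D_0$ and let $h=m+1$. We use fresh roles $Q,U,V$ and fresh concept names $L_0,\dots,L_h$, where $L_j$ stands for "rank at most $j$". Let $L_{-1}=\bot$.

A *guess* assigns to each $i\in\{0,\dots,m\}$ a value $r_i\in\{0,\dots,h,\infty\}$, with $r_0$ finite. Given a guess, put $X=C_0\sqcap L_{r_0}$ and $Y=X\sqcap\neg D_0$, and form the following TBox of polynomial size.

1. *Strict part.* Include the role axioms of $K_F$, and $L_{j-1}\sqsubseteq L_j$ for $0\le j\le h$. Include $\exists S.\top\sqsubseteq L_h$ for $S\in\mathcal R$, and $L_h\sqcap B\sqsubseteq B'$ for each concept inclusion $B\sqsubseteq B'$ of $K_F$.
2. *Balance.* Include $(\le n\,S.B)\sqcap\exists S.(B\sqcap L_j)\sqsubseteq L_j$ for $\le n\,S.B\in\mathcal S$ and $0\le j\le h$. Include $\{o\}\sqsubseteq L_h\sqcap\neg L_{h-1}$ for $\{o\}\in\mathcal S$.
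3. *Ranks.* If $r_i=\infty$, include $C_i\sqcap L_h\sqsubseteq\bot$. Otherwise include $C_i\sqcap L_{r_i-1}\sqsubseteq\bot$ and $\top\sqsubseteq\exists Q.(C_i\sqcap L_{r_i})$, and for $i\ge1$ also $C_i\sqcap L_{r_i}\sqsubseteq D_i$.
4. *Threshold.* Include the following, reading $\ge0$ as $\top$:
$$X\sqsubseteq\ \ge p\,U.\exists V.Y,\qquad \top\sqsubseteq(\le1\,U^-.\top)\sqcap(\le s\,V^-.\top),\qquad \top\sqsubseteq\exists Q.(Y\sqcap\ \le s{-}1\,V^-.\top).$$

Suppose that this TBox has a finite model. Restrict it to $L_h$. This set is nonempty and contains the nominals and the endpoints of all $\mathcal R$-edges, so types are unchanged. Let $k(x)$ be the least $j$ with $x\in L_j$. By items 1–3, we obtain a finite balanced model of $\mathit{KB}$ in which $X$ is the set of typical instances of $C_0$. By item 4, in the original model
$$p\,|X|\le|\exists V.Y|\le s\,|Y|-1 .$$
So the share of exceptions to $q$ exceeds $p/s$.

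Conversely, let $\mathcal M$ be a finite balanced model of $\mathit{KB}$ whose share exceeds $p/s$. Apply Proposition 1 to $C_0,\dots,C_m$, and add a constant to the ranks so that the largest is $h$. Let $r_i=k_{\mathcal M}(C_i)$, and interpret the $L_j$ as intended. Add $p|X|$ new elements outside $L_h$, with no $\mathcal R$-edges. Give each member of $X$ its own $p$ new elements as $U$-successors. Since $p|X|<s|Y|$, we can let $V$ map the new elements into $Y$ so that each member of $Y$ receives at most $s$ of them and some member receives fewer. Let $Q$ relate all pairs. This is a finite model of the TBox.

There are at most $(m+3)^{m+1}$ guesses, and the encoding introduces no new nominals. For $\mathcal{SHIQ}$ we test all guesses in exponential time. For $\mathcal{SHOIQ}$ we choose one nondeterministically, so the complement of the problem is in NExpTime. ∎
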